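# Converses of existence theorems for vector variational inequalities and vector F-complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Ansari, Farajzadeh and Schaible solved vector variational inequalities with a cone-convex term $F$ for coercive, pseudomonotone, upper sign continuous operators. They passed to vector $F$-complementarity problems under the further condition $F(x/2)=F(x)/2$. We determine how far these hypotheses on $F$ can be relaxed in finite dimensions, for a constant pointed ordering cone $C$ and at least two criteria.

Suppose first that $F$ is continuous, grows at most linearly, and has a locally Lipschitz derivative in the interior of its domain. Then the variational inequality is solvable for all operators of the above class if and only if $F$ is cone-convex. A Lipschitz example shows that this fails without smoothness. If $F(0)=0$ and there are at least two variables, the complementarity problem is solvable for all such operators if and only if $F$ is cone-convex and positively homogeneous.

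Suppose next that $F$ is continuous and cone-convex with $F(0)=0$, but not necessarily smooth. The exact condition for the complementarity problem is then positive homogeneity. For continuous operators it drops to $F(x)-2F(x/2)\notin\operatorname{int}C$.

**Keywords** Vector variational inequalities · Vector $F$-complementarity problems · Upper sign continuity · Pseudomonotonicity · Cone convexity · Positive homogeneity

## 1 Introduction

Vector variational inequalities go back to Giannessi [8], and the corresponding complementarity problems were studied by Chen and Yang [3]. Much later work weakens the continuity and monotonicity required of the operator. This paper asks what such weakenings require of the other datum of the problem, the nonlinear term $F$.

Let $X=\mathbb R^n$ and $Y=\mathbb R^m$ with $m\ge2$. Let $C\subset Y$ be a closed convex pointed cone with nonempty interior, and let $K\subseteq X$ be closed and convex with nonempty interior. Let $F:K\to Y$ be continuous, and let $T:K\to L(X,Y)$. The Stampacchia-type vector variational inequality problem (SVVIP) asks for $\bar x\in K$ such that

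$$T(\bar x)(y-\bar x)+F(y)-F(\bar x)\notin-\operatorname{int}C,\qquad\forall y\in K.$$

When $K$ is a cone and $F(0)=0$, the vector $F$-complementarity problem (VCP) asks for $\bar x\in K$ such that

$$T(\bar x)\bar x+F(\bar x)\notin\operatorname{int}C\quad\text{and}\quad T(\bar x)y+F(y)\notin-\operatorname{int}C,\qquad\forall y\in K.$$

The scalar $F$-complementarity problem is due to Yin, Xu and Zhang [12]. Fang and Huang [5] treated the vector problem for hemicontinuous operators and convex, positively homogeneous $F$. Ansari, Farajzadeh and Schaible [1] weakened the pseudomonotonicity used in [5] and replaced hemicontinuity by a vector form of Hadjisavvas' upper sign continuity [10]. They also replaced positive homogeneity by $F(x/2)=F(x)/2$. Related results for implicit, set-valued and variational-like problems are given in [6,7,11].

These papers give sufficient conditions. For scalar problems, existence is also known under conditions weaker than convexity; see, for example, [9,13]. In the vector case there seems to be still more room, because a solution needs only one criterion to be nonnegative. Indeed, let $K$ be compact and $C=\mathbb R^m_+$. Then one convex component of $F$ is enough to solve SVVIP if $T$ is continuous, or if $T$ is monotone and upper sign continuous (Remark 2).

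We show that, for smooth $F$, this room disappears entirely in the operator class of [1]. Call $T$ *admissible* if it is pseudomonotone, upper sign continuous and coercive. Call $F$ *regular* if it grows at most linearly and has a locally Lipschitz derivative on $\operatorname{int}K$. Our results are as follows.

| Problem | Given that $F$ is | Solvable for every operator that is | if and only if | Theorem |
|---|---|---|---|---|
| SVVIP | regular | admissible | $F$ is $C$-convex | 2 |
| VCP, $n\ge2$ | regular | admissible | $F$ is $C$-convex and positively homogeneous | 3 |
| VCP | $C$-convex | admissible | $F$ is positively homogeneous | 4 |
| VCP | $C$-convex | admissible and continuous | $F(x)-2F(x/2)\notin\operatorname{int}C$ for all $x$ | 5 |

Each theorem produces an unsolvable problem for *every* $F$ of the stated class that violates the condition. We know of no earlier converses of this kind to the theorems of [1,5].

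Section 2 contains the definitions and an estimate used throughout. In Sect. 3 we construct admissible operators by interleaving finitely many continuous ones, and we apply the construction to SVVIP. Section 4 deals with VCP.

## 2 Preliminaries

The assumptions of Sect. 1 on $X,Y,C,K$ and the continuity of $F$ remain in force. We write $v\le w$ if $w-v\in C$, and $v<w$ if $w-v\in\operatorname{int}C$. Fix $e\in\operatorname{int}C$ and put

$$\Lambda=\{\lambda\in Y^*:\lambda\ge0\text{ on }C,\ \lambda(e)=1\}.$$

Then $w\ge0$ if and only if $\lambda(w)\ge0$ for all $\lambda\in\Lambda$, and the same holds with strict inequalities. We use the norm $\|w\|=\max_{\lambda\in\Lambda}|\lambda(w)|$, so that $-\|w\|e\le w\le\|w\|e$. The space $X$ carries the Euclidean product $p\cdot h$ and norm $|h|$. The operator $h\mapsto(p\cdot h)w$ is denoted by $w\otimes p$.

The next definition collects the hypotheses of [1, Theorem 2]. The first two are written in contrapositive form.

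**Definition 1** With respect to $F$, the mapping $T$ is called

(i) *pseudomonotone* if, for all $x,y\in K$,
$$T(y)(y-x)+F(y)-F(x)<0\ \Rightarrow\ T(x)(y-x)+F(y)-F(x)<0;$$

(ii) *upper sign continuous* if, whenever $T(x)(y-x)+F(y)-F(x)<0$, there is $z\in\,]x,y[$ with $T(z)(y-x)+F(y)-F(x)<0$;

(iii) *coercive* if there are a compact set $B\subseteq K$ and a compact convex set $D\subseteq K$ such that for each $x\in K\setminus B$ some $y\in D$ satisfies $T(y)(y-x)+F(y)-F(x)<0$.

It is *admissible* if it has all three properties.

Coercivity is automatic when $K$ is compact. Condition (ii) holds at every point $x$ at which $T$ is continuous. If $T$ is *monotone*, that is, $(T(y)-T(x))(y-x)\ge0$ for all $x,y\in K$, then it is pseudomonotone with respect to every $F$.

**Definition 2** The mapping $F$ is *$C$-convex* if $\lambda F$ is convex for every $\lambda\in\Lambda$. It is *regular* if $\|F(x)\|/(1+|x|)$ is bounded on $K$ and $F$ has a locally Lipschitz derivative on $\operatorname{int}K$.

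**Theorem 1** [1, Theorem 2 and the proof of Theorem 5] *If $F$ is $C$-convex and $T$ is admissible, then SVVIP has a solution. If, in addition, $K$ is a cone and $F(x/2)=F(x)/2$ on $K$, then every solution of SVVIP solves VCP.*

**Remark 1** The transfer closedness assumed in [1, Theorem 2] holds here because $F$ is continuous and $C$ is constant. Theorem 5 of [1] allows an operator $A(x,z)$ of two variables. For that purpose it has a further hypothesis, which for a constant cone says that $Y\setminus(-\operatorname{int}C)$ is convex. The passage from SVVIP to VCP does not use this hypothesis, and we do not impose it.

Consider the following relatively open subsets of $K\times L(X,Y)$:

$$\begin{aligned}U_S&=\{(x,L):L(y-x)+F(y)-F(x)<0\text{ for some }y\in K\},\\ U_C&=\{(x,L):Lx+F(x)>0,\text{ or }Ly+F(y)<0\text{ for some }y\in K\}.\end{aligned}$$

SVVIP has no solution exactly when the graph of $T$ lies in $U_S$. The same holds for VCP and $U_C$.

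Given $x_0\in\operatorname{int}K$, put $u(x)=(x-x_0)/|x-x_0|$ for $x\ne x_0$. We call $L\in L(X,Y)$ *$(b,R)$-outward at $x$* if

$$L=H+M\,e\otimes u(x)\qquad\text{with }\|H\|\le b,\ M\ge R.$$

**Lemma 1** *Let $F$ be regular or $C$-convex, and suppose that $K$ contains the closed ball $D$ with centre $x_0$ and radius $\rho>0$. For each $b>0$ there is $R>0$ with the following properties.*

*(a) If $T(y)$ is $(b,R)$-outward at $y$ whenever $|y-x_0|=\rho$, then $T$ is coercive.*

*(b) If $K$ is a cone and $L$ is $(b,R)$-outward at $x\in K\setminus\{x_0\}$, then $(x,L)\in U_C$.*

*Proof* Write $r=|x-x_0|$ and $u=u(x)$. After enlarging $b$, we may assume that

$$F\le be\ \text{ on }D,\qquad F(x)\ge-b(1+r)e\ \text{ on }K.$$

For regular $F$ this is clear. For $C$-convex $F$ it follows from the boundedness of $F$ on $D$ and the inequality
$$F(x)\ge F(x_0)+(r/\rho)\big(F(x_0+\rho u)-F(x_0)\big),\qquad r>\rho.$$
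Put $R=2b+4b(1+\rho+|x_0|)/\rho$.

(a) For $r>\rho$ and $y=x_0+\rho u$ we have
$$T(y)(y-x)+F(y)-F(x)\le\big(-(R-b)(r-\rho)+b(2+r)\big)e.$$
Since $R>2b$, the coefficient of $e$ is negative for all large $r$.

(b) If $u\cdot x_0\ge\rho/2$, then
$$Lx+F(x)\ge\big(M(r+\rho/2)-b(r+|x_0|)-b(1+r)\big)e>0.$$
Otherwise $y=x_0-\rho u\in D$ satisfies
$$Ly+F(y)\le\big(-M\rho/2+b(|x_0|+\rho)+b\big)e<0.\qquad\square$$

## 3 Solvability of SVVIP

We begin with an example which shows the mechanism. Its use of rational and irrational points is borrowed from [1, Example 3].

**Example 1** Let $K=[0,\sqrt2]$, $C=\mathbb R^2_+$ and $F(x)=(0,-x^2)$. Let $T(x)=(\tau(x),2x)$, where $\tau=-1$ on the rationals and $\tau=1$ on the irrationals. For $z=x+t(y-x)$,

$$T(z)(y-x)+F(y)-F(x)=\big(\tau(z)(y-x),\,(2t-1)(y-x)^2\big).$$

At $t=1$ this vector is never in $-\operatorname{int}C$, so $T$ is pseudomonotone. Choosing $t\in\,]0,1/2[$ with $\tau(z)=\tau(x)$ gives upper sign continuity. Finally, take $t=0$. Every rational $x$ is excluded as a solution by $y=\sqrt2$, and every irrational $x$ by $y=0$.

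Pseudomonotonicity is vacuous in this example, because one component of $F$ is concave throughout $K$. A general nonconvex $F$ may be concave only in a few directions on a small set, so another idea is needed.

In the scalar case with $F=0$, pseudomonotonicity survives multiplication by an arbitrary positive function; compare [10]. We use a vector analogue, in which two scalar operators are placed in $Y$ in different ways at different points.

**Definition 3** A *frame* is a pair $c=(c_1,c_2)$ of boundary points of $C$ with $c_1+c_2>0$.

Interchanging the members of a frame, or multiplying them by two positive numbers, gives another frame.

**Lemma 2**

*(a) There is a frame with $c_1+c_2=e$.*

*(b) Let $c$ be a frame, and let $\kappa>0$ satisfy $\kappa(c_1+c_2)\ge e$. For $s_1,s_2\in\mathbb R$ and $t\ge0$,*
$$\begin{aligned}s_1c_1+s_2c_2\ge-te\ &\Rightarrow\ \min\{s_1,s_2\}\ge-\kappa t,\\ \min\{s_1,s_2\}\ge\kappa t\ &\Rightarrow\ s_1c_1+s_2c_2\ge te.\end{aligned}$$

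*(c) If $w\notin C$ and $\min\{s_1,s_2\}<0$, then $s_1c_1+s_2c_2+w<0$ for some frame $c$.*

*Proof* (a) Since $m\ge2$, the cone $C$ has nonzero boundary points. For any such point $a$, pointedness gives $-a\notin C$. Hence $a'=se-a\in\partial C$ for some $s>0$, and $(a,a')$ is a frame. Divide it by $s$.

(b) Choose $\lambda\in\Lambda$ with $\lambda(c_2)=0$. Then $\lambda(c_1)\ge1/\kappa$. The first premise gives $s_1\lambda(c_1)\ge-t$, and hence $s_1\ge-\kappa t$. The same argument applies to $s_2$. The second premise gives $s_1c_1+s_2c_2\ge\kappa t(c_1+c_2)\ge te$.

(c) By symmetry, let $s_1<0$. There is a nonzero $a\in\partial C$ with $w-a<0$. Indeed, if $w<0$, any nonzero boundary point will do. Otherwise take $a=w+te\in\partial C$ with $t>0$. With $a'$ as in (a), the frame $(a/|s_1|,\varepsilon a')$ works for small $\varepsilon>0$. □

For a fixed vector $\ell\in X$, a frame $c$ and $p\in X$, put

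$$S(c,p)=c_1\otimes(p+\ell)+c_2\otimes(p-\ell).$$

**Lemma 3** *Let $F$ be regular, $x_0\in\operatorname{int}K$ and $\ell\in X$. Let $U\subseteq K\times L(X,Y)$ be relatively open, and assume the following.*

*(i) For each $p\in X$ there is a frame $c$ with $(x_0,S(c,p)-F'(x_0))\in U$.*

*(ii) For each $b>0$ there is $R>0$ such that $(x,L)\in U$ whenever $L$ is $(b,R)$-outward at $x\in K\setminus\{x_0\}$.*

*Then there is an admissible mapping whose graph lies in $U$.*

*Proof* **Step 1: a quadratic estimate.** Choose $\rho>0$ such that the closed ball of radius $2\rho$ about $x_0$ lies in $\operatorname{int}K$. Let $\pi$ be the metric projection onto this ball, and put $G(x)=F'(\pi x)$. The mapping $G$ is bounded and Lipschitz.

Let $\Omega$ be the open ball of radius $\rho$ about $x_0$. There is $\beta>0$ such that

$$\|F(x)-F(y)-G(z)(x-y)\|\le\beta|x-y|^2,\qquad z\in\{x,y\},\tag{1}$$

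whenever at least one of $x,y\in K$ belongs to $\Omega$. If $|x-y|\le\rho$, both points lie in the larger ball, and (1) is Taylor's estimate. If $|x-y|>\rho$, linear growth bounds the left side by a constant multiple of $|x-y|$, which again gives (1).

**Step 2: finitely many continuous operators.** Take a frame $c^0$ with $c^0_1+c^0_2=e$, and put
$$H(x)=(c^0_1-c^0_2)\otimes\ell-G(x).$$
Let $b>0$ bound $\|H(x)\|$ on $K$. Choose $R$ large enough for both (ii) and Lemma 1(a).

The ball $\{|p|\le R\}$ is compact and $U$ is open. By (i), there are therefore frames $c^1,\dots,c^k$ and a number $\eta\in\,]0,\rho[$ such that

$$|p|\le R,\ |x-x_0|\le\eta\ \Rightarrow\ (x,S(c^i,p)-G(x))\in U\text{ for some }i\ge1.\tag{2}$$

Choose $\kappa>0$ with $\kappa(c^i_1+c^i_2)\ge e$ for $i=0,\dots,k$. Then choose
$$N\ge\max\{R/\eta,\ \operatorname{Lip}G,\ 3\kappa\beta\},$$
and define
$$p(x)=N(x-x_0),\qquad T_i(x)=S(c^i,p(x))-G(x),\qquad i=0,\dots,k.$$
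In particular, $T_0(x)=H(x)+N\,e\otimes(x-x_0)$. The sets

$$V_0=\{x\in K:(x,T_0(x))\in U\},\qquad V_i=\{x\in\Omega:(x,T_i(x))\in U\}\quad(i\ge1)$$

are open in $K$. They cover $K$: use (ii) if $N|x-x_0|\ge R$, and (2) otherwise.

**Step 3: interleaving.** Partition $\mathbb R$ into dense sets $E_0,\dots,E_k$, and let $A_i=\{x:|x|^2\in E_i\}$. The function $|x|^2$ is nonconstant on every nondegenerate segment. Hence each $A_i$ is dense in every such segment.

Put $i(x)=i$ if $x\in A_i\cap V_i$. At all remaining points of $K$, let $i(x)$ be the least $i$ with $x\in V_i$. Define
$$T(x)=T_{i(x)}(x).$$
The graph of $T$ lies in $U$. Since $T=T_0$ outside $\Omega$ and $N\rho\ge R$, Lemma 1(a) shows that $T$ is coercive.

Suppose that $T(x)(y-x)+F(y)-F(x)<0$, and let $i=i(x)$. Then $y\ne x$, and $V_i$ is a neighbourhood of $x$ in $K$. Thus $]x,y[$ contains points $z\in A_i\cap V_i$ arbitrarily close to $x$. At these points $T(z)=T_i(z)$. By continuity of $T_i$, one of them satisfies $T(z)(y-x)+F(y)-F(x)<0$. So $T$ is upper sign continuous.

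**Step 4: pseudomonotonicity.** Let $d=x-y\ne0$. We must show that

$$T(y)d+F(x)-F(y)>0\ \Rightarrow\ T(x)d+F(x)-F(y)>0.\tag{3}$$

If $x,y\notin\Omega$, this follows from $(T_0(x)-T_0(y))d\ge(N-\operatorname{Lip}G)|d|^2e\ge0$.

Otherwise (1) applies. Let $c$ and $c'$ be the frames used at $y$ and $x$, respectively, and put
$$s_1=(p(y)+\ell)\cdot d,\qquad s_2=(p(y)-\ell)\cdot d.$$
The premise of (3), together with (1), gives $s_1c_1+s_2c_2\ge-\beta|d|^2e$. By Lemma 2(b), $s_j\ge-\kappa\beta|d|^2$ for $j=1,2$. The corresponding numbers at $x$ are
$$s_j'=s_j+N|d|^2\ge2\kappa\beta|d|^2.$$
Lemma 2(b), now applied to $c'$, gives $S(c',p(x))d\ge2\beta|d|^2e$. Using (1) once more, we obtain
$$T(x)d+F(x)-F(y)\ge\beta|d|^2e>0.\qquad\square$$

**Theorem 2** *Let $F$ be regular. Then SVVIP has a solution for every admissible $T$ if and only if $F$ is $C$-convex.*

*Proof* Sufficiency is Theorem 1.

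Suppose that $\lambda F$ is not convex for some $\lambda\in\Lambda$. By continuity, there is a segment $[y_-,y_+]\subset\operatorname{int}K$ on which $\lambda F$ minus its affine interpolant at the endpoints has a positive maximum $\mu$. Let $x_0\in\,]y_-,y_+[$ be a maximizer, and put

$$w_\pm=F(y_\pm)-F(x_0)-F'(x_0)(y_\pm-x_0).\tag{4}$$

The derivative of this difference along the segment vanishes at $x_0$. Hence $\lambda(w_\pm)=-\mu$, and so $w_\pm\notin C$.

We apply Lemma 3 with $U=U_S$ and $\ell=y_+-y_-$. Let $p\in X$. At least one of $p+\ell$ and $p-\ell$ is not orthogonal to $\ell$. That vector has a negative product with $y_\sigma-x_0$ for one of the signs $\sigma\in\{+,-\}$. Lemma 2(c) gives a frame $c$ with
$$S(c,p)(y_\sigma-x_0)+w_\sigma<0.$$
This proves condition (i).

Regularity gives a constant $a$ with $\|F(x)-F(x_0)\|\le a|x-x_0|$ on $K$. If $L$ is $(b,R)$-outward at $x$ and $R>a+b$, then
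$$L(x_0-x)+F(x_0)-F(x)\le(a+b-R)|x-x_0|e<0.$$
This proves condition (ii). Hence SVVIP has no solution for some admissible $T$. □

**Remark 2** Theorem 2 depends on weakening continuity and monotonicity at the same time. Let $K$ be compact, and suppose only that $\lambda F$ is convex for one $\lambda\in\Lambda$. Then
$$\Gamma(y)=\{x\in K:\lambda(T(x)(y-x)+F(y)-F(x))\ge0\}$$
defines a KKM mapping. If $T$ is continuous, its values are closed, and Fan's lemma [4] gives a solution of SVVIP.

Suppose instead that $T$ is monotone and upper sign continuous. Then $\Gamma(y)$ lies in the closed set $\Gamma'(y)$ obtained by writing $T(y)$ for $T(x)$. So there is a point $x\in\bigcap_y\Gamma'(y)$. If $x$ did not solve SVVIP, there would be $y\in K$ and $z=x+t(y-x)$, $0<t<1$, with $T(z)(y-x)+F(y)-F(x)<0$. Multiplying by $t$ and using the convexity of $\lambda F$ would give $x\notin\Gamma'(z)$, a contradiction.

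The next example shows that regularity in Theorem 2 cannot be replaced by Lipschitz continuity.

**Example 2** Let $K=[-1,1]$, $C=\mathbb R^2_+$ and $F(x)=(0,-|x|)$. This mapping is not $C$-convex, yet SVVIP is solvable for every admissible $T=(\tau_1,\tau_2)$.

Suppose that there is no solution. Then $\tau_1$ never vanishes, and by symmetry we may assume that $\tau_1(0)>0$.

Let $z\le0$ and $\tau_1(z)>0$. The point $z$ must be excluded by some $y<z$, so $T(z)+(0,1)>0$. For $x\in\,]z,0]$ it follows that $T(z)(z-x)+F(z)-F(x)<0$. Pseudomonotonicity now gives $\tau_1(x)>0$. In the same way, if $z\ge0$ and $\tau_1(z)<0$, then $\tau_1<0$ on $[0,z]$. Since $\tau_1(0)>0$, no such $z$ exists.

Thus $\{\tau_1>0\}$ is an interval containing $[0,1]$. Let $a$ be its left endpoint. If $\tau_1(a)>0$, then $a$ is excluded by some $y<a$, and upper sign continuity gives $z<a$ with $\tau_1(z)>0$. If $\tau_1(a)<0$, it likewise gives $z>a$ with $\tau_1(z)<0$. Both conclusions contradict the definition of $a$.

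We do not know whether a merely continuous derivative suffices in Theorem 2.

## 4 Solvability of VCP

In this section $K$ is a closed convex cone with nonempty interior, and $F(0)=0$. A solution of VCP need not solve SVVIP, so the next result does not follow from Theorem 2.

**Theorem 3** *Let $n\ge2$ and let $F$ be regular. Then VCP has a solution for every admissible $T$ if and only if $F$ is $C$-convex and positively homogeneous.*

*Proof* Sufficiency is Theorem 1. Suppose that one of the two properties fails. We first find $x_0\in\operatorname{int}K$, linearly independent $y_+,y_-\in K$, and $t_+,t_->0$ such that

$$x_0=t_+y_++t_-y_-,\qquad w_\pm:=F(y_\pm)-F'(x_0)y_\pm\notin C.\tag{5}$$

Assume that $F$ is not positively homogeneous. By continuity, there are a nonzero $z\in\operatorname{int}K$ and $\lambda\in\Lambda$ such that $f(t)=\lambda F(tz)$ is not linear on $[0,\infty[$. There exist $s,t>0$ with $f(s)<sf'(t)$. Otherwise the mean value theorem would give $f(r)/r\le f(s)/s$ for all $r,s>0$, and $f$ would be linear. Now (5) holds for $x_0=tz$ and $y_\pm=sz\pm h$, where $h$ is a sufficiently small nonzero vector orthogonal to $z$.

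Assume next that $F$ is positively homogeneous but not $C$-convex. Choose $y_\pm$ and $x_0$ as in the proof of Theorem 2. A strict failure of convexity survives small perturbations of the endpoints, so we can take $y_\pm$ linearly independent. Euler's identity $F'(x_0)x_0=F(x_0)$ then turns (4) into (5).

Choose $\ell$ with $\ell\cdot y_+=1/t_+$ and $\ell\cdot y_-=-1/t_-$. Then $\ell\cdot x_0=0$. We apply Lemma 3 with $U=U_C$. Its condition (ii) is Lemma 1(b).

To check (i), let $p\in X$. Suppose that $(p+\ell)\cdot y_\sigma$ or $(p-\ell)\cdot y_\sigma$ is negative for some sign $\sigma$. By Lemma 2(c), there is a frame $c$ such that $L=S(c,p)-F'(x_0)$ satisfies
$$Ly_\sigma+F(y_\sigma)=S(c,p)y_\sigma+w_\sigma<0.$$

In the remaining case $p\cdot y_\pm\ge1/t_\pm$, and so $p\cdot x_0\ge2$. Take a frame with $c_1+c_2=Me$. For large $M$, the operator $L=S(c,p)-F'(x_0)$ satisfies
$$Lx_0+F(x_0)\ge2Me+F(x_0)-F'(x_0)x_0>0.$$

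In both cases $(x_0,L)\in U_C$. Lemma 3 now gives an admissible $T$ for which VCP has no solution. □

When $F$ is $C$-convex, we need neither regularity nor $n\ge2$, and the counterexample can be taken monotone.

**Theorem 4** *Let $F$ be $C$-convex. The following are equivalent.*

*(a) VCP has a solution for every admissible $T$.*

*(b) VCP has a solution for every admissible monotone $T$ with at most one point of discontinuity.*

*(c) $F(x/2)=F(x)/2$ for all $x\in K$.*

*(d) $F$ is positively homogeneous.*

*Proof* Theorem 1 gives (d)⇒(a), and (a)⇒(b) is trivial.

(c)⇒(d). For $\lambda\in\Lambda$ and $x\in K$, the function $t\mapsto\lambda F(tx)/t$ is nondecreasing on $]0,\infty[$. By (c) it is invariant under $t\mapsto t/2$, so it is constant.

(b)⇒(c). Suppose that (c) fails. By continuity, it fails at some $x_0\in\operatorname{int}K$, and necessarily $x_0\ne0$. Since $F(x_0)-2F(x_0/2)\in C\setminus\{0\}$, there is $\lambda\in\Lambda$ with $\lambda F(x_0)>2\lambda F(x_0/2)$. Let $\xi$ be a subgradient of $\lambda F$ at $x_0$. The subgradient inequality at $0$ gives
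$$\xi\cdot x_0\ge\lambda F(x_0)>2\lambda F(x_0/2).$$
Put
$$w=2\lambda(F(x_0/2))e-2F(x_0/2),\qquad L=-e\otimes\xi+|x_0|^{-2}\,w\otimes x_0.$$
Since $\lambda(w)=0$, we have

$$\lambda\big(L(y-x_0)+F(y)-F(x_0)\big)\ge0,\qquad\forall y\in K.\tag{6}$$

On the other hand,

$$L(x_0/2)+F(x_0/2)=\tfrac12\big(2\lambda F(x_0/2)-\xi\cdot x_0\big)e<0.\tag{7}$$

Take $R$ from Lemma 1 with $b=1$, and let $M\ge\max\{R,\|L\|\}$. Define
$$T(x_0)=L,\qquad T(x)=M\,e\otimes u(x)\quad(x\ne x_0).$$
This mapping is monotone. Indeed, $(u(x)-u(y))\cdot(x-y)\ge0$ for $x,y\ne x_0$, and
$$(T(x)-L)(x-x_0)\ge(M-\|L\|)|x-x_0|e.$$
It is continuous away from $x_0$, and by (6) upper sign continuity is vacuous at $x_0$. It is coercive by Lemma 1(a). Its graph lies in $U_C$ by (7) and Lemma 1(b). Thus (b) fails. □

**Remark 3** For $C$-convex $F$, the condition $F(x/2)=F(x)/2$ of [1] is therefore equivalent to the positive homogeneity used in [5]. The function in [1, Example 4], which separates the two conditions, is not convex.

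For continuous operators a real weakening is possible, and no monotonicity is needed. We call $T$ *weakly coercive* if Definition 1(iii) holds with $T(x)$ in place of $T(y)$. This is the form of coercivity used in [1, Theorem 3]. Every coercive pseudomonotone mapping is weakly coercive.

**Theorem 5** *Let $F$ be $C$-convex. The following are equivalent.*

*(a) VCP has a solution for every continuous, weakly coercive $T$.*

*(b) VCP has a solution for every affine, monotone, coercive $T$.*

*(c) $F(x)-2F(x/2)\notin\operatorname{int}C$ for all $x\in K$.*

*Proof* The implication (a)⇒(b) is clear.

(b)⇒(c). Suppose that $w=F(x_0)-2F(x_0/2)>0$. We may take $x_0\in\operatorname{int}K$, and $x_0\ne0$. Choose $H\in L(X,Y)$ with $Hx_0=w/2-F(x_0)$. Then
$$Hx_0+F(x_0)=w/2>0,\qquad H(x_0/2)+F(x_0/2)=-w/4<0.$$
Choose a closed ball $D\subset K$ with centre $x_0$ and radius $\rho$ on which $Hx+F(x)>0$. Put
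$$T(x)=H+N\,e\otimes(x-x_0).$$
This mapping is affine and monotone. By Lemma 1, for large $N$ it is coercive and VCP has no solution outside $D$.

Let $x\in D$. If $(x-x_0)\cdot x_0\le0$, then $T(x)(x_0/2)+F(x_0/2)<0$. Otherwise $(x-x_0)\cdot x>0$, and then $T(x)x+F(x)>0$. So there is no solution in $D$ either.

(c)⇒(a). We use Browder's partition of unity argument [2]. Suppose that VCP has no solution. Let $B$ and $D$ be given by weak coercivity. Choose $r$ with $B\cup D\subset\{|x|<r\}$, and put $K'=\{x\in K:|x|\le r+1\}$. The relatively open sets

$$\begin{aligned}O_y&=\{x\in K':T(x)(y-x)+F(y)-F(x)<0\},&&y\in D\cup\{0\},\\ Q_y&=\{x\in K':|x|<r,\ T(x)y+F(y)<0\},&&y\in K,\end{aligned}$$

cover $K'$. Indeed, a point outside $B$ lies in some $O_y$ with $y\in D$. A point of $B$ does not solve VCP, so it lies in $O_0$ or in some $Q_y$.

Take a finite subcover with associated points $y_i$, and a subordinate partition of unity $(\beta_i)$. Put $\sigma_i=1$ for sets of the first kind and $\sigma_i=0$ for sets of the second kind. Choose $\varepsilon\in\,]0,1]$ with $\varepsilon|y_i|\le1$ for all $i$. If $\beta_i(x)>0$, then $x+\varepsilon(y_i-\sigma_ix)\in K'$. Hence
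$$x\mapsto x+\varepsilon\sum_i\beta_i(x)(y_i-\sigma_ix)$$
maps $K'$ continuously into itself. By Brouwer's theorem it has a fixed point $x$. Thus
$$\sum_i\beta_i(x)y_i=\sigma x,\qquad\text{where }\sigma=\sum_i\beta_i(x)\sigma_i\in[0,1].$$

Add the inequalities defining the covering sets, with weights $\beta_i(x)$. The terms containing $T(x)$ cancel, and convexity gives

$$F(\sigma x)\le\sum_i\beta_i(x)F(y_i)<\sigma F(x).\tag{8}$$

By (c), there is $\lambda\in\Lambda$ with $\lambda F(x)\le2\lambda F(x/2)$. The convex function $t\mapsto\lambda F(tx)$ on $[0,1]$ therefore meets its chord at the midpoint, so it is linear. Hence $\lambda F(\sigma x)=\sigma\lambda F(x)$, contrary to (8). □

Our last example separates Theorems 4 and 5.

**Example 3** Let $K=C=\mathbb R^2_+$ and
$$F(x)=\big(\max\{x_1-x_2,0\}^2,\ \max\{x_2-x_1,0\}^2\big).$$
This mapping is $C$-convex, and no scalarization $\lambda F$ with $\lambda\in\Lambda$ is positively homogeneous. However, $F(x)-2F(x/2)=F(x)/2$ always has a zero component. By Theorem 5, VCP is solvable for every continuous, weakly coercive operator. By Theorem 4, it is unsolvable for some coercive, monotone, upper sign continuous operator with a single point of discontinuity.
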